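# A SHORT PROOF OF COALESCENCE FOR THE BREYER–ROBERTS FIELD COUPLER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Breyer and Roberts showed that any stochastic flow for a uniformly ergodic Markov chain can be made to coalesce by applying independence Metropolis–Hastings updates to its random maps, provided the proposal density suitably dominates the transition density. We derive their coalescence theorems from one inequality: the probability that two chains have met after $k$ steps is at least the inner product of their $k$-step densities, discounted by the domination constants. For two chains, this removes the small set from their hypotheses. For the whole flow we keep their hypotheses, which include a finite cover by 1-small sets and at least as many updates per step as there are sets. In both cases the coalescence time has geometric tails, uniformly in the original flow.

## 1. INTRODUCTION

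This note concerns the problem of making a stochastic flow coalesce without changing the Markov chain it represents. Let $P(z,dy)=p(z,y)\mu(dy)$ be a transition kernel on $E$, and write $\mathfrak X\in\Pi$ if $\mathfrak X$ is a random field with $\mathfrak X(z)\sim P(z,\cdot)$ for every $z$. Independent fields $\mathfrak X^{(0)},\mathfrak X^{(1)},\ldots\in\Pi$, not necessarily identically distributed, generate a flow

$$
(1)\qquad F_{s,t}=\mathfrak X^{(t-1)}\circ\cdots\circ\mathfrak X^{(s)},\qquad s<t.
$$

Each path $t\mapsto F_{0,t}(x)$ is a Markov chain with kernel $P$, but different paths need never meet.

**Definition 1.** *The flow* couples *$x$ and $y$ if almost surely $F_{0,t}(x)=F_{0,t}(y)$ for all large $t$. It* collapses *if almost surely $F_{0,t}$ is a constant map for all large $t$.*

Breyer and Roberts (2002), cited below as BR, proposed the following remedy. Draw one point from a fixed probability density $\theta$, and offer it to all $z$ simultaneously as a Metropolis–Hastings replacement for $\mathfrak X(z)$. Doing this $n\ge1$ times to each field in (1) gives a new flow $\widetilde F$ for the same kernel. They proved two coalescence theorems, valid for every original flow.

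*The case of two chains (BR, Theorem 6).* Let $P$ be aperiodic and uniformly ergodic, and let $p(z,y)<\gamma(z)\theta(y)$ for a function $\gamma$ which is bounded on a 1-small set. Then $\widetilde F$ couples every pair of points.

*The case of all chains (BR, Theorem 8).* Let $P$ be uniformly ergodic, and let $E$ be covered by $N$ 1-small sets, on each of which $p(z,\cdot)$ is bounded by a fixed multiple of $\theta$. If $n\ge N$, then $\widetilde F$ collapses.

The second theorem rests on the first, where the difficulty lies. The original proof steers two chains into the small set over a block of steps, using the exit time of an auxiliary three-component chain. It then needs a set of starting points from which this works uniformly, recurrence to that set, and the Borel–Cantelli lemma. We know of no other proof.

We keep one observation from that proof: if one chain accepts a proposal, then the other either joins it or makes the move prescribed by the original field. We apply it to a single step only. Induction then bounds the meeting probability below by an inner product, and the definition of uniform ergodicity does the rest. The argument for two chains uses no small set, stopping time or recurrence property, and quotes no result from the theory of Markov chains.

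The idea of comparing with independent chains goes back to Doeblin (see Lindvall, 1992). Kulik and Scheutzow (2015) also work with overlapping transition laws in place of small sets. Their coupling is designed for the proof, being maximal on a favourable set of pairs and independent elsewhere, whereas ours is prescribed and contains an arbitrary flow. For the use of common proposals in perfect simulation, see Corcoran and Tweedie (2002) and the survey of Craiu and Meng (2024).

Proposition 2 recovers the results of BR on individual fields (their Theorems 2 and 5). This part follows their argument and is included to make the note self-contained. Lemma 3 is the inner product bound. Theorems 4 and 5 deduce the two coalescence theorems, with geometric tails. Finally, Proposition 6 shows that, under the same domination, two chains still couple if $P$ merely converges in total variation from each starting point.

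## 2. THE COUPLER ON FIELD SPACE

Let $(E,\mathcal E,\mu)$ be a $\sigma$-finite measure space with measurable diagonal. All functions and fields are taken to be jointly measurable in their arguments. In this section the index $z$ may range over an arbitrary space $Z$. Put $\Theta(dy)=\theta(y)\mu(dy)$.

An *update* of the Simple Field Coupler draws independent variables $\Phi\sim\Theta$ and $\xi\sim U[0,1]$, and replaces a field $\mathfrak u$ by

$$
(2)\qquad G(\mathfrak u)(z)=\begin{cases}\Phi&\text{if } p(z,\Phi)\,\theta(\mathfrak u(z))\ge\xi\,p(z,\mathfrak u(z))\,\theta(\Phi),\\ \mathfrak u(z)&\text{otherwise.}\end{cases}
$$

In the first case we say that $z$ *accepts*. We need two standard properties of this rule.

**(a)** *If $\mathfrak u\in\Pi$ is independent of $(\Phi,\xi)$, then $G(\mathfrak u)\in\Pi$.* Indeed, accepted moves from $u$ to $v$ have density $p(z,u)\theta(v)\wedge p(z,v)\theta(u)$, which is symmetric in $u$ and $v$.

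**(b)** *If $p(z,\cdot)\le\gamma\theta$ and $\gamma\xi\theta(\Phi)<p(z,\Phi)$, then $z$ accepts, whatever the value $u=\mathfrak u(z)$.* Indeed, $\xi p(z,u)\theta(\Phi)\le\gamma\xi\theta(\Phi)\theta(u)\le p(z,\Phi)\theta(u)$.

BR write (2) with a strict inequality. When $\theta>0$, as in their Theorem 6, both (a) and (b) hold for either rule, and so does everything below. When $\theta$ has zeros, the strict rule never moves a value lying at one of them, so their finite range argument also needs a convention such as ours.

The covering hypothesis of BR is that $Z$ is a union of nonempty sets $C_1,\ldots,C_N$ such that

$$
(3)\qquad \epsilon_i\nu_i(\cdot)\le p(z,\cdot)\le\gamma_i\theta(\cdot),\qquad z\in C_i,
$$

for positive constants $\epsilon_i,\gamma_i$ and probability densities $\nu_i$. The lower bound is what it means for $C_i$ to be 1-small. By (b), every $z\in C_i$ accepts on the event

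$$
(4)\qquad B_i=\{\gamma_i\xi\theta(\Phi)<\epsilon_i\nu_i(\Phi)\},\qquad \mathbb P(B_i)=\epsilon_i/\gamma_i>0.
$$

**Proposition 2.** *Assume (3).*

*(i) After any finite sequence of updates in which each $B_i$ occurs, the field takes its values among the proposals and does not depend on the initial field. In particular, repeated independent updates almost surely give a field whose range is eventually finite.*

*(ii) Let $G_0,G_{-1},\ldots$ be independent updates, and let $T'$ be the least $k$ such that each $B_i$ occurs among $G_0,\ldots,G_{-k}$. Then $T'<\infty$ almost surely, and $\mathfrak X=G_0\circ\cdots\circ G_{-T'}(\mathfrak u)$ has finite range and belongs to $\Pi$.*

*Proof.* The new value at $z$ depends on the field only through the old value at $z$, and for $z\in C_i$ it is overwritten by the proposal when $B_i$ occurs. With (4), this proves everything except $\mathfrak X\in\Pi$. For that we couple from the past (Propp and Wilson, 1996). Fix $z$ and take $\mathfrak u(z)\sim P(z,\cdot)$ independent of the updates. The variable $G_0\circ\cdots\circ G_{-k}(\mathfrak u)(z)$ has law $P(z,\cdot)$ by (a), and equals $\mathfrak X(z)$ on $\{T'\le k\}$. Let $k\to\infty$. $\square$

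Theorem 5 of BR is stated for a variant in which each update first draws $Y\sim\eta$ and then uses a density $\theta_Y$. The upper bound in (3) becomes $p(z,\cdot)\le\gamma_i\theta_y$ for $z,y\in C_i$. The same proof applies with $B_i=\{Y\in C_i,\ \gamma_i\xi\theta_Y(\Phi)<\epsilon_i\nu_i(\Phi)\}$, which has probability $\eta(C_i)\epsilon_i/\gamma_i$. The requirements $Y\in C_i$ and $\eta(C_i)>0$ are left implicit in their algorithm.

## 3. FLOWS AND MEETING PROBABILITIES: COUPLING TWO CHAINS

From now on $Z=E$. Apply $n\ge1$ fresh independent updates (2) to each field $\mathfrak X^{(s)}$, call the result $\widetilde{\mathfrak X}^{(s)}$, and compose as in (1) to obtain $\widetilde F_{s,t}$. The new fields are independent and lie in $\Pi$, so the paths of $\widetilde F$ are Markov chains with kernel $P$. The meeting probabilities

$$
h_{s,t}(x,y)=\mathbb P\big(\widetilde F_{s,t}(x)=\widetilde F_{s,t}(y)\big)
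$$

satisfy

$$
(5)\qquad h_{s,t}(x,y)=\mathbb E\,h_{r,t}\big(\widetilde F_{s,r}(x),\widetilde F_{s,r}(y)\big),\qquad s<r<t.
$$

We assume that, for some finite function $\gamma$,

$$
(6)\qquad p(z,y)\le\gamma(z)\theta(y),\qquad z,y\in E.
$$

Integrating over $y$ gives $\gamma\ge1$. Let $a(z,u)=p(z,u)/(\gamma(z)\theta(u))\in[0,1]$, with $a(z,u)=0$ where $\theta(u)=0$. By (b), *the point $z$ accepts whenever $\xi<a(z,\Phi)$.*

The discounted kernel

$$
A(z,du)=a(z,u)\Theta(du)=P(z,du)/\gamma(z)
$$

has $k$-step densities with respect to $\Theta$ given by $a_1=a$ and $a_{k+1}(x,\cdot)=\int A(x,du)\,a_k(u,\cdot)$. We write $\langle f,g\rangle=\int fg\,d\Theta$.

**Lemma 3.** *Under (6), for all $s\geq 0$, $k\ge1$ and $x,y\in E$,*

$$
h_{s,s+k}(x,y)\ge\big\langle a_k(x,\cdot),a_k(y,\cdot)\big\rangle .
$$

*Proof.* Write $\widetilde{\mathfrak X}^{(s)}=G(\mathfrak u)$, where $G$ is the last of the $n$ updates. Then $\mathfrak u\in\Pi$ is independent of the variables $(\Phi,\xi)$ of $G$. Both points accept if $\xi<a(x,\Phi)a(y,\Phi)$, which proves the case $k=1$.

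Assume the bound for $k$ and put $h=h_{s+1,s+k+1}$. If $\xi<a(y,\Phi)$, then $(x,y)$ moves either to $(\mathfrak u(x),\Phi)$ or to $(\Phi,\Phi)$, and $h(\Phi,\Phi)=1\ge h(\mathfrak u(x),\Phi)$. Hence, by (5), independence and $P\ge A$,

$$
\begin{aligned}
h_{s,s+k+1}(x,y)&\ge\mathbb E\big[1_{\{\xi<a(y,\Phi)\}}\,h(\mathfrak u(x),\Phi)\big]=\iint P(x,du)A(y,dv)\,h(u,v)\\
&\ge\iint A(x,du)A(y,dv)\,\big\langle a_k(u,\cdot),a_k(v,\cdot)\big\rangle=\big\langle a_{k+1}(x,\cdot),a_{k+1}(y,\cdot)\big\rangle .\qquad\square
\end{aligned}
$$

Let $\|\alpha-\beta\|=\sup_B|\alpha(B)-\beta(B)|$. The kernel $P$ is *uniformly ergodic* if $\sup_x\|P^t(x,\cdot)-\pi\|\to0$ for some probability measure $\pi$.

When $\gamma$ is constant, the lemma is a converse to the coupling inequality. Let $f$ and $g$ be the $\Theta$-densities of $P^k(x,\cdot)$ and $P^k(y,\cdot)$. Then $\langle f,g\rangle\ge(\int f\wedge g\,d\Theta)^2$, so

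$$
(7)\qquad h_{s,s+k}(x,y)\ge\gamma^{-2k}\big(1-\|P^k(x,\cdot)-P^k(y,\cdot)\|\big)^2 .
$$

For uniformly ergodic $P$ and a suitable $k$, the right side is at least $\gamma^{-2k}/4$ for all $x,y$. This case suffices for Section 4. For unbounded $\gamma$, we bound the inner product below by a function of $x$ plus a function of $y$. The expectation of such a sum does not depend on how the chains are coupled.

**Theorem 4.** *Let $P$ be uniformly ergodic and satisfy (6). There exist $\ell\ge1$ and $\delta>0$, depending neither on the original flow nor on $n$, such that*

$$
\mathbb P\big(\widetilde F_{s,s+j\ell}(x)\ne\widetilde F_{s,s+j\ell}(y)\big)\le(1-\delta)^j
$$

*for all $s\ge0$, $j\ge1$ and $x,y\in E$. In particular, $\widetilde F$ couples every pair of points.*

*Proof.* Choose $m$ with $\sup_x\|P^m(x,\cdot)-\pi\|\le1/8$. Being a limit of measures $P^t(x,\cdot)\ll\Theta$, the measure $\pi$ has a finite density $\rho$ with respect to $\Theta$. For $c>0$ put

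$$
U_x=\{u:a_m(x,u)^2>c\rho(u)\},\qquad\phi(x)=\pi(U_x).
$$

On $U_x\cap U_y$ we have $a_m(x,\cdot)a_m(y,\cdot)>c\rho$. So Lemma 3 gives, for every $r$,

$$
h_{r,r+m}(x,y)\ge c\,\pi(U_x\cap U_y)\ge c\big(\phi(x)+\phi(y)-1\big),
$$

and then (5) gives, for every $t\ge1$,

$$
(8)\qquad h_{s,s+t+m}(x,y)\ge c\big(P^t\phi(x)+P^t\phi(y)-1\big).
$$

As $c\downarrow0$, the set $U_x$ increases to $\{a_m(x,\cdot)>0\}$. Since $\gamma$ is finite, $A^m(x,\cdot)$ and $P^m(x,\cdot)$ have the same null sets. This limiting set therefore has full $P^m(x,\cdot)$-measure, and hence $\pi$-measure at least $7/8$. By monotone convergence we can fix $c$ with $\int\phi\,d\pi\ge3/4$.

Then $P^m\phi\ge5/8$ everywhere, and (8) yields $h_{s,s+2m}\ge c/4$. Thus each block of $\ell=2m$ steps merges the two chains with conditional probability at least $\delta=c/4$, and merged chains stay together. $\square$

## 4. COUPLING ALL THE CHAINS

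It remains to combine Theorem 4 with the reduction to finitely many points provided by Proposition 2.

**Theorem 5.** *Let $P$ be uniformly ergodic and satisfy (3), and let $n\ge N$. There exist $L\ge1$ and $\kappa>0$, not depending on the original flow, such that $\widetilde F_{s,s+kL}$ is a constant map outside an event of probability at most $(1-\kappa)^k$, for all $s\ge0$ and $k\ge1$. In particular, $\widetilde F$ collapses.*

*Proof.* Condition (6) holds with $\gamma=\max_i\gamma_i$. With $\ell$ and $\delta$ from Theorem 4, choose $j\ge1$ such that $n(1-\delta)^j\le1/2$, and put $L=1+j\ell$.

With probability $\beta=\prod_i\epsilon_i/\gamma_i$, the event $B_i$ occurs in the $i$th update at time $s$ for every $i\le N$. The range of $\widetilde{\mathfrak X}^{(s)}$ then lies among the proposals $\Phi_1,\ldots,\Phi_n$ made at that time. The map $\widetilde F_{s+1,s+L}$ is independent of these updates. By Theorem 4 and a union bound, it sends every $\Phi_i$ to the image of $\Phi_1$ with conditional probability at least $1/2$.

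Hence $\widetilde F_{s,s+L}$ is constant on an event of probability at least $\kappa=\beta/2$, determined by the randomness in this block. Disjoint blocks are independent, and a composition is constant as soon as one of its factors is. $\square$

**Example: Too Few Updates.** The condition $n\ge N$ cannot be weakened in general. Let $I=\{0,\ldots,N-1\}$ and $E=I\times I\times[0,1)$, let $\mu$ be the uniform distribution, and let $\theta\equiv1$. From $(i,j,r)$, let the chain jump uniformly into $D_j=\{j\}\times I\times[0,1)$. Then $P^2(z,\cdot)=\mu$ for every $z$, and (3) holds with the $N$ sets $I\times\{j\}\times[0,1)$.

Build the original flow from independent copies of the field

$$
\mathfrak X(i,j,r)=\big(j,\lfloor Nr'\rfloor,Nr'-\lfloor Nr'\rfloor\big),\qquad r'=r+V \bmod 1,\quad V\sim U[0,1].
$$

If $n<N$, then at each time some $D_j$ contains none of the proposals, so points with second coordinate $j$ reject them all. The modified field then maps $\{i\}\times\{j\}\times[0,1)\subset D_i$ onto $D_j$, for every $i$. By induction, the range of $\widetilde F_{0,t}$ always contains one of the sets $D_j$. The flow never collapses, although by Theorem 4 it couples every pair.

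## 5. BEYOND UNIFORM ERGODICITY

BR remark that for positive Harris recurrent chains their argument gives coupling with positive probability. In the aperiodic case such chains converge in total variation from every point (Meyn and Tweedie, 1993, Chapter 13), and (8) then gives probability one.

**Proposition 6.** *Assume (6), and suppose that $\|P^t(x,\cdot)-\pi\|\to0$ for each $x\in E$. Then $\widetilde F$ couples every pair of points.*

*Proof.* The derivation of (8) is valid for any $m$ and $c$. As before, $\pi\{a_m(x,\cdot)>0\}\ge1-\|P^m(x,\cdot)-\pi\|$, and this tends to $1$ for each $x$. By dominated and then monotone convergence, we can choose first $m$ and then $c$ so that $\int\phi\,d\pi\ge3/4$.

Let $q_s(x,y)=\lim_t\big(1-h_{s,t}(x,y)\big)$ be the probability that the chains started from $x$ and $y$ at time $s$ never meet. Letting $t\to\infty$ in (8) gives $q_s(x,y)\le1-c/2$ for all $s,x,y$. Conditioning on the positions at time $t$, we deduce

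$$
q_s(x,y)\le(1-c/2)\big(1-h_{s,t}(x,y)\big).
$$

The right side tends to $(1-c/2)q_s(x,y)$, so $q_s(x,y)=0$. $\square$
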